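# Linear-time solution of possibilistic influence diagrams with bounded domains and bounded temporal treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Pessimistic strategy optimisation in a *possibilistic influence diagram* (PID) is PSPACE-complete, even at bounded treewidth. We show that this changes once the path linking each decision to the next is counted as part of the diagram. We call the treewidth of the resulting moralised graph the *temporal treewidth*. When it is bounded and the domains are bounded, the optimal pessimistic utility can be computed in linear time, and an optimal strategy can be executed on-line in linear total time. The numbers of stages, hidden variables and ordinal levels are unrestricted. The constant is a tower of exponentials, which is unavoidable unless P = PSPACE: for diagrams of size $N$ with binary variables, the problem passes from polynomial to PSPACE-complete at temporal treewidth $\Theta(\log^* N)$. In contrast, exact expected utility maximisation is PSPACE-hard with ternary variables and temporal treewidth at most 4. As a by-product, evaluating a quantified Boolean formula is fixed-parameter tractable in the treewidth of its primal graph augmented with the path through its prefix.

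*Keywords:* Decision theory; Possibility theory; Influence diagrams; Treewidth; Quantified Boolean formulas

## 1. Introduction

Inference in a graphical model takes linear time when the domain sizes and the treewidth are bounded. Sequential decision making has resisted a statement of this kind. An agent who forgets nothing may condition a decision on its whole history, so that a sparse diagram can hide dependencies between all its variables. Garcia and Sabbadin [13] studied influence diagrams under the qualitative criteria of Dubois and Prade [7]. They proved that optimistic optimisation is NP-complete and pessimistic optimisation PSPACE-complete. They also noted that their pessimistic elimination algorithm may create tables of exponential size.

Several tractable cases are known. Variable elimination is efficient when the *constrained* induced width is small [14], and multi-operator cluster DAGs can lower this width [18]. Possibilistic partially observable Markov decision processes have finitely many belief states, which helps when a small state summarises the past [6,20]. For quantified Boolean formulas (QBF), a special case of pessimistic PID, bounded treewidth is not sufficient [1]. It becomes so if the number of alternations is bounded [3], or if the decomposition follows the prefix backwards [1,4,8] or forwards [9]. The recent bilateral treewidth of [12] combines the last two conditions, given a suitable decomposition as input.

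In this article we show that ordinary treewidth is sufficient, provided that it is measured on the right graph. In [13], edges between decisions are left out because the ordering of the decisions makes them redundant. We put back one edge between each decision and the next, and call the treewidth $\tau$ of the resulting moralised graph the *temporal treewidth*. No edge is added for remembered information. Our main result (Theorem 3) is that a PID of size $N$ with domains of size at most $d$ can be solved for the pessimistic criterion in time $f(\tau,d)\cdot N$. The decomposition need not follow the order of play, and the algorithm finds it.

We also determine the limits of this result.

- Without the edges between decisions, the problem is PSPACE-complete at bounded treewidth. This follows directly from [1].
- The function $f$ is a tower of height $O(\tau)$, and height $\Omega(\tau)$ is necessary unless P = PSPACE. For a finer parameter, we obtain the leading constant of the height.
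- On any minor-closed class of temporal graphs, the problem with bounded domains is either solvable in linear time or PSPACE-complete.
- Exact expected utility maximisation is PSPACE-hard for $\tau\le4$ and $d=3$. On the same graphs and domains, the qualitative problem takes linear time.

Finite summaries of subgraphs are familiar from the composition method [5,21]. The view of a sequence of moves as a higher-order functional is taken from [10], and sets of sets of residual formulas appear in [9]. Our main step is to nest these functionals once for each *return* of the play to a subgraph, however many alternations occur during a visit. Our main lower bound uses nested encodings of numbers in the style of [11], and similar compression was applied to QBF in [1,17]. What we add there is the control of the order of play.

After recalling the PID framework (Section 2), we define the temporal graph (Section 3). Section 4 contains the hardness results. Section 5 presents the algorithm and the resulting classifications.

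## 2. Pessimistic strategy optimisation

A PID [13] is a directed acyclic graph (DAG) whose nodes are chance variables, decision variables $D_1,\dots,D_p$ and utility nodes. Degrees belong to a finite chain $L$ with bounds $0_L,1_L$ and order-reversing map $\nu$. Each chance variable has a conditional possibility table given its parents, and each utility node has a table over its parents.

Let $I_{j-1}$ be the set of chance variables first observed just before $D_j$, and let $I_p$ be the set of the remaining, *hidden*, ones. Nothing observed is forgotten. A *DAG-compatible ordering* $v_1\prec\dots\prec v_n$ lists $I_0,D_1,I_1,\dots,D_p,I_p$, with each $I_j$ in any order.

For a complete assignment $z$, let $\pi(z)$ be the minimum of the possibility tables and $\mu(z)$ the minimum of the utility tables. Put
$$W(z)=\max\{\nu(\pi(z)),\mu(z)\}.$$
The pessimistic utility of a strategy $\delta$ is $u_*(\delta)=\min_x W(x,\delta(x))$, where $x$ ranges over the assignments of the chance variables.

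Let $Q_v$ denote minimisation over $v$ for a chance variable and maximisation over $v$ for a decision. For an assignment $z$ of $v_1,\dots,v_i$, define
$$U(z)=Q_{v_{i+1}}\cdots Q_{v_n}W(z,\cdot).$$
A *backward-induction strategy* chooses, after every history, a decision value maximising $U$. Along its plays $U$ never decreases. Conversely, against any strategy the chance variables can be chosen so that $U$ never increases. Backward-induction strategies are therefore optimal, and the optimal utility is
$$u=Q_{v_1}\cdots Q_{v_n}W. \tag{1}$$
*Pessimistic strategy optimisation* (PSO) asks whether $u\ge\alpha$ for a given $\alpha\in L$. It is in PSPACE [13], so our completeness proofs only need to establish hardness.

Throughout, $N$ is the number of nodes and arcs of the DAG, and $d\ge2$ bounds the domain sizes. Running times refer to a random access machine on which degrees are compared and reversed in unit time. We write $\operatorname{tow}(0,x)=x$ and $\operatorname{tow}(h+1,x)=2^{\operatorname{tow}(h,x)}$. The number of applications of $\log_2$ needed to bring $x$ to at most 1 is $\log^*x$.

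## 3. The temporal graph of a PID

### 3.1. Temporal treewidth

The *moral graph* $G$ has the chance and decision variables as vertices. Two variables are adjacent when they occur in a common table. A *tree decomposition* of a graph is a tree $T$ with a bag $B_t$ of vertices at each node $t$, such that each edge lies in a bag and the bags containing any given vertex form a non-empty subtree. Its width is $\max_t|B_t|-1$, and the treewidth is the least possible width.

**Definition 1** *(Temporal graph).* The *temporal graph* $G^+$ is obtained from $G$ by joining each $D_j$ to the variables of $I_{j-1}$ and, if $j>1$, to $D_{j-1}$. Its treewidth $\tau$ is the *temporal treewidth* of the PID.

**Example 1.** A pipeline has $m$ sections. The hidden condition $X_i$ of section $i$ depends on $X_{i-1}$. In a first pass, the agent chooses a test $D_i$ for each section and immediately observes a result $O_i$, whose parents are $X_i$ and $D_i$. In a second pass, it chooses a repair $D_{m+i}$ for each section. Utility tables bear on consecutive tests, on consecutive repairs and on the pairs $(X_i,D_{m+i})$.

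There are $m$ rounds of observation, and eliminating the hidden variables first creates a table over $3m$ variables. In general no small state summarises the past. For instance, with unconstrained binary $X_i$, perfect tests and the goals $D_{m+i}=X_i$, an optimal strategy must distinguish $2^m$ outcomes of the first pass. Nevertheless $\tau\le7$. This is shown by the bags
$$\{X_i,D_i,O_i,D_{m+i},X_{i+1},D_{i+1},D_{m+i+1},D_{m+1}\},\qquad i=1,\dots,m,$$
from which undefined variables are omitted.

### 3.2. Layouts

Consider a rooted tree decomposition. Let $t(v)$ be the highest node whose bag contains $v$. Let $A_t$ be the set of variables $v$ such that $t(v)$ lies in the subtree rooted at $t$. Let $S_t$ be the intersection of $B_t$ with the bag of the parent of $t$, with $S_t=\emptyset$ at the root. Every bag in the subtree of $t$ is contained in $A_t\cup S_t$, and hence so is every neighbour of a variable of $A_t$.

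**Definition 2** *(Layout).* A *layout* consists of a DAG-compatible ordering $\prec$ and a rooted tree decomposition of $G$ with at most two children per node. The *runs* of $A_t$ are the maximal intervals of $\prec$ contained in $A_t$. The *interleaving* of the layout is the largest number of runs of a set $A_t$.

The interleaving counts the visits of the play to a subtree. We call *tour* the walk in $T$ that goes through $t(v_1),t(v_2),\dots,t(v_n)$ along shortest paths. Its $i$th step crosses the edge above $t$ if and only if exactly one of $v_i,v_{i+1}$ belongs to $A_t$. With interleaving $k$, the tour therefore crosses each edge at most $2k$ times.

**Proposition 1** *(Layouts and temporal treewidth).* *A tree decomposition of $G^+$ of width $w$ yields, in linear time, a layout of width $w$ and interleaving at most $2w+4$. Conversely, a PID with a layout of width $w$ and interleaving $k$ satisfies $\tau\le w+6k$.*

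**Proof.** 1) Root the decomposition and make it binary by duplicating bags. Order each $I_j$ by the postorder positions of the nodes $t(v)$. Every subtree is contiguous in postorder, so each $A_t\cap I_j$ is an interval.

Fix $t$. At most two runs of $A_t$ end in $\{D_p\}\cup I_p$. Let $v$ be the last element of any other run, $v'\notin A_t$ its successor, and $D_j$ the first decision strictly after $v$. Since $v$ is adjacent to $D_j$ in $G^+$, we have $D_j\in A_t\cup S_t$.

- If $D_j\in A_t$, then $v'\in I_{j-1}$ is a neighbour of $D_j$, so $v'\in S_t$. Charge the run to $v'$.
- If $D_j\in S_t$, charge the run to $D_j$. Here $v$ is either $D_{j-1}$ or the last element of $A_t\cap I_{j-1}$.

Each element of $S_t$ is charged at most twice. There are thus at most $2(w+1)+2$ runs.

2) For each $j$, add $D_j$ to all bags on the part of the tour from $t(D_{j-1})$ to $t(D_j)$, starting from $t(v_1)$ if $j=1$. The bags containing $D_j$ remain connected, and they now cover its edges to $D_{j-1}$ and $I_{j-1}$. A bag receives at most one new decision each time the tour leaves it. A node has at most three incident edges, so this happens at most $6k$ times. □

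## 4. Complexity results

We call a chance variable *free* if it has no parent and all its values have possibility $1_L$. A *gate* is a hidden chance variable whose table gives possibility $1_L$ to one value, determined by its parents, and $0_L$ to the others.

### 4.1. Diagrams without the edges between decisions

**Proposition 2** *(Necessity of the decision path).* *There is a constant $c$ such that PSO is PSPACE-complete for PID with binary variables in which $G$, together with the edges from each $I_{j-1}$ to $D_j$, has treewidth at most $c$.*

**Proof.** Atserias and Oliva [1] proved that deciding a prenex CNF formula is PSPACE-complete for primal graphs of some fixed pathwidth. Following [13], turn universal variables into free variables, existential variables into decisions, and clauses into utility tables. Insert a dummy decision just after each universal variable, and let it observe that variable. The graph in the statement is the primal graph with pendant edges added. □

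### 4.2. Diagrams of very small temporal treewidth

A *referee* is a straight-line program on $r$ Boolean registers. Each instruction overwrites one register with an input bit, a constant, or a function of two registers already written. Each input is read exactly once, and the last value written is the output.

A game is obtained by giving each input an owner, the agent or Nature, and fixing a *playing order* of the inputs. This order may differ from the reading order. The players see all earlier bits, and the agent wins if the output is 1.

**Proposition 3** *(From referees to diagrams).* *Suppose that, after every instruction, the inputs read so far form at most $k$ intervals of the playing order. One can build in polynomial time a PID with binary variables and $L=\{0,1\}$ such that $u=1$ if and only if the agent has a winning strategy, together with a layout of width at most $r+2$ and interleaving at most $k+1$.*

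**Proof.** An input of the agent becomes a decision. An input of Nature becomes a free variable, followed by a dummy decision which observes it. These variables are arranged in playing order. Instruction $i$ becomes a gate $X_i$ computing the value written. A single utility table equals the output gate. For each assignment of the inputs, exactly one assignment of the gates is possible. Thus (1) is the value of the game.

Take a path with one bag for each instruction, rooted at the last. Bag $i$ contains $X_i$, the gates held in the registers before instruction $i$, and the one or two variables of the input read by that instruction, if any. This is a tree decomposition of $G$ with bags of size at most $r+3$.

Order the gates by the last bag in which they occur. At bag $i$, the set $A_t$ consists of the variables of the inputs read so far and an initial segment of the gates. It has at most $k+1$ runs. □

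**Theorem 1** *(Hardness at iterated logarithmic width).* *PSO is PSPACE-complete for PID with binary variables and $L=\{0,1\}$, given with a layout of width $O(\log^*N)$ and interleaving at most $\frac12\log^*N+4$. In particular, it is PSPACE-complete for $\tau=O(\log^*N)$.*

**Proof.** Consider a 3-QBF whose variables, in prefix order, are $y_0,\dots,y_{m-1}$, with $m\ge2$.

1) *Comparing two numbers.* Put $m_0=m$ and $m_{j+1}=\lceil\log_2m_j\rceil$, and stop at $m_h=1$. Then $h=\log^*m$. For $0\le a<m_j$, we define a rooted tree $T_j(a)$. The tree $T_h(0)$ is a single node. For $j<h$, the root of $T_j(a)$ has children numbered $i=0,\dots,m_{j+1}-1$. Child $i$ is coloured with bit $i$ of $a$ and is the root of a copy of $T_{j+1}(i)$. Each $T_0(a)$ has at most $(h+1)m_1^h=O(m)$ nodes.

Place tokens on the roots of $T_j(a)$ and $T_j(b)$. In each round, Nature moves a prescribed token to a child. The agent must then move the other token to a child of the same colour. We claim that the agent can survive all $h-j$ rounds if and only if $a=b$, whichever tokens are prescribed.

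If $a=b$, the agent copies Nature's moves. If $a\ne b$, then $j<h$, and Nature chooses a position $i$ where the bits differ. A reply of the correct colour has a number $i'\ne i$. The tokens are then on the roots of $T_{j+1}(i)$ and $T_{j+1}(i')$, and Nature wins by induction.

2) *A token game for the formula.* We build two trees.

- The children of the root of the *left tree* are the clauses, and the children of a clause are its literals. A literal on $y_a$ is coloured with the value that makes it true, and is the root of a copy of $T_0(a)$.
- The children of the root of the *right tree* are $y_0,\dots,y_{m-1}$, in this order. The node $y_a$ is coloured with the value assigned to $y_a$, and is the root of a copy of $T_0(a)$.

The players first assign the $y_a$ according to the prefix, the agent taking the existential variables. A token then descends each tree. Write $\lambda_i$ for the move of the left token to depth $i\le h+2$, and $\rho_i$ for the move of the right token to depth $i\le h+1$. The moves occur in the order
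$$\lambda_1,\lambda_2,\ \rho_1,\rho_2,\ \lambda_3,\lambda_4,\ \rho_3,\rho_4,\ \dots$$
Nature makes $\lambda_1$, and the agent makes $\lambda_2$ and $\rho_1$. For $1\le j\le h$, the moves $\lambda_{j+2}$ and $\rho_{j+1}$ are consecutive. Nature makes the earlier of the two and the agent the later. The agent wins if $\lambda_{j+2}$ and $\rho_{j+1}$ reach nodes of the same colour for every $j=0,\dots,h$.

Thus Nature names a clause, and the agent names one of its literals and a variable whose value is the colour of that literal. By 1), the agent wins the remaining rounds exactly when this is the variable of the literal. So the agent wins the game if and only if the formula is true.

3) *Replacing moves by bits.* Give each non-root node $v$ of the two trees a bit $b_v$, owned by the player who moves to that depth in that tree. The roots are *selected*. Among the children of a selected node, the first whose bit is 1 is selected, or the last child if there is none.

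Let $\Lambda_i$ list the bits at depths $2i-1$ and $2i$ of the left tree in preorder. Define $P_i$ in the same way for the right tree. With $Y=(y_0,\dots,y_{m-1})$, the playing order is
$$Y,\ \Lambda_1,P_1,\ \Lambda_2,P_2,\ \dots$$

Call $b_v$ *relevant* if the parent of $v$ is selected and no earlier sibling of $v$ is. Relevance is determined by the bits played before $b_v$, and irrelevant bits have no effect on the selection. The relevant bits come in consecutive groups, one for each token move, in the order given in 2). The owner of a group can use it to select any child. The game on bits therefore has the same winner as the token game.

4) *The referee.* It traverses the left tree and then the right tree, both in preorder. It reads $b_v$ at node $v$, and reads the variable $y_a$ at the node $y_a$. For each tree and each depth $j$ it keeps registers $\mathit{sel}_j$, $\mathit{open}_j$ and $\mathit{col}_j$. Initially $\mathit{sel}_0=1$ and the other registers are 0. At a node $v$ of depth $j\ge1$, it performs:
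$$\begin{aligned}
\mathit{open}_j&:=\mathit{sel}_{j-1}\quad\text{(only if $v$ is a first child)},\\
\mathit{sel}_j&:=\mathit{open}_j\wedge(b_v\vee[v\text{ is a last child}]),\\
\mathit{open}_j&:=\mathit{open}_j\wedge\neg\mathit{sel}_j,\\
\mathit{col}_j&:=\mathit{col}_j\vee(\mathit{sel}_j\wedge\mathrm{colour}(v))\quad\text{(only if $v$ is coloured)}.
\end{aligned}$$
After these instructions, $\mathit{sel}_j$ tells whether $v$ is selected. At the end, $\mathit{col}_j$ holds the colour of the selected node of depth $j$, and the referee checks the $h+1$ required equalities. It has polynomial length and uses $O(h)$ registers.

There are $s=\lceil(h+2)/2\rceil$ lists $\Lambda_i$. During the first traversal, the inputs read form an initial segment of each $\Lambda_i$. During the second, they form an initial segment of $Y$ and of each concatenation $\Lambda_iP_i$. They always form at most $s+1$ intervals.

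Proposition 3 now gives a layout of width $O(h)$ and interleaving at most $s+2\le h/2+4$. Since $N\ge m$, we have $h\le\log^*N$. The bound on $\tau$ follows from Proposition 1. □

### 4.3. Planar diagrams

**Proposition 4** *(Planar temporal graphs).* *PSO is PSPACE-complete for PID with binary variables and a planar temporal graph.*

**Proof.** Take a QBF with prefix $\forall y_1\exists y_2\cdots\forall y_{m-1}\exists y_m$. Make each $y_{2j-1}$ a free variable, observed by the decision $y_{2j}$. Draw the path $y_1\cdots y_m$ horizontally, with the edges $y_{2j}y_{2j+2}$ above it. This path is the initial *frontier*.

Two operations keep the drawing planar, with nothing below the frontier:

- insert between two consecutive frontier nodes a gate that has them as parents, drawing it below their edge;
- drop a node from the frontier and, if it had two frontier neighbours, join them below it.

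An insertion can copy a value or combine two adjacent values. Adjacent values can also be exchanged, by the usual exclusive-or crossover [16]. Indeed, three insertions turn $(a,b)$ into $(a,b,a\oplus b,a,b)$, and three drops then leave $(b,a)$. Polynomially many operations therefore compute the matrix of the formula.

Let the only utility table equal the last gate. Then (1) is the truth value of the formula, and $G^+$ is a subgraph of the drawing. □

### 4.4. Stochastic diagrams

Definition 1 also applies to ordinary influence diagrams with rational probabilities and utilities. These are known to be NP-hard at bounded treewidth and bounded domain size [15]. A numerical encoding in the same spirit gives the following statement.

**Proposition 5** *(Expected utility).* *Deciding whether the maximum expected utility reaches a given rational number is PSPACE-hard for no-forgetting influence diagrams with $d=3$, $\tau\le4$ and one utility node.*

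**Proof.** Take a QBF with exactly three literals per clause, and associate the $j$th prime $q_j$ with clause $j$. Append two existential slack variables for each clause. Pad the prefix with unused variables so that it reads $\forall y_1\exists y_2\cdots\exists y_m$.

For $b\in\{0,1\}$, let $r_i(b)$ contain one factor $q_j$ for each literal of clause $j$ made true by $y_i=b$. For a slack variable of clause $j$, put $r_i(b)=q_j^b$. Let $R=\prod_jq_j^3$. The formula is true if and only if the existential player can force $\prod_ir_i(y_i)=R$.

Make each $y_{2j-1}$ an independent fair bit, observed by the decision $y_{2j}$. Add hidden variables $X_0,\dots,X_m$ with values in $\{1,2,\bot\}$. The variable $X_0$ is uniform on $\{1,2\}$, and $X_i$ has parents $X_{i-1}$ and $y_i$. State $e\in\{1,2\}$ is kept with probability $r_i(y_i)^{-e}$ and otherwise becomes $\bot$, which is absorbing. The utility of $X_m$ is $4/R$ in state 1, $-2$ in state 2, and 0 in state $\bot$.

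Put $\theta=\prod_ir_i(y_i)^{-1}$. Given $y$, the expected utility is
$$2\theta/R-\theta^2=R^{-2}-(\theta-1/R)^2.$$
Every sequence of observations has positive probability. A strategy thus attains $R^{-2}$ if and only if it always forces $\theta=1/R$. All numbers have polynomial length, and the bags $\{X_{i-1},X_i,y_{i-2},y_{i-1},y_i\}$ show that $\tau\le4$. □

## 5. A linear-time algorithm

Fix a layout with tree $T$, width $w$ and interleaving $k$, and put
$$K=\operatorname{tow}\bigl(2k,\,4^{d^{w+1}}\bigr).$$
In Sections 5.1 to 5.4, each $Q_v$ may be minimisation, maximisation, or the substitution of a fixed value for $v$. Substitutions will represent the history during execution. For a sequence $R$ of variables, $Q_R$ denotes the corresponding sequence of operators.

### 5.1. Boolean tables

The scope of a table is a clique of $G$, so it lies in some bag, for instance that of the deepest node $t(v)$ among its variables. Assign each table to such a node. Let $\iota_t$ be $\nu$ applied to the minimum of the possibility tables assigned to $t$. Let $\mu_t$ be the minimum of the utility tables assigned to $t$. Both are regarded as tables over $B_t$. Empty minima equal $1_L$ and empty maxima equal $0_L$. We have
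$$W=\max\bigl\{\max_t\iota_t,\ \min_t\mu_t\bigr\}. \tag{2}$$

An *entry* $e$ is a cell of one of these tables, and $\ell(e)$ is its degree. Let $y$ assign a bit $y_e$ to every entry, and let $y_t$ be its restriction to the two tables at $t$. Denote by $\Gamma(y)$ the value of (1) and (2) when each degree $\ell(e)$ is replaced by $y_e$. The function $\Gamma$ is monotone. We claim that
$$Q_{v_1}\cdots Q_{v_n}W=\max_{y:\,\Gamma(y)=1}\ \min_{e:\,y_e=1}\ell(e). \tag{3}$$

Indeed, fix $\alpha>0_L$, and let $y^\alpha_e=1$ exactly when $\ell(e)\ge\alpha$. Thresholding commutes with all our operators, so the left side is at least $\alpha$ if and only if $\Gamma(y^\alpha)=1$. The right side is at least $\alpha$ if and only if $\Gamma(y)=1$ for some $y\le y^\alpha$. These conditions are equivalent by monotonicity.

We first show that $\Gamma$ is computed by a finite-state pass over $T$.

### 5.2. Summaries

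For a finite set $Z$, let $C(Z)$ be the set of all maps $\{0,1\}^Z\to\{0,1\}$. A game ending in $Z$ defines such a map: it tells, for each goal $g:Z\to\{0,1\}$, whether the agent can enforce $g$. The size $|C(Z)|=2^{2^{|Z|}}$ does not depend on the length of the game.

**Definition 3** *(Summary).* Let $R_1,\dots,R_j$ be disjoint sequences of variables, and let $F$ be a function of these variables with values in $Z$. The *summary* $\langle F\rangle_{R_1,\dots,R_j}\in C^j(Z)$ is the constant $F$ if $j=0$. Otherwise it is defined by
$$\langle F\rangle_{R_1,\dots,R_j}(g)=Q_{R_1}\,g\bigl(\langle F(z,\cdot)\rangle_{R_2,\dots,R_j}\bigr)\quad\text{for all }g:C^{j-1}(Z)\to\{0,1\}, \tag{4}$$
where $Q_{R_1}$ acts on the assignment $z$ of $R_1$.

Equip $\Omega=\{0,1\}^2$ with the product $(a,b)\cdot(a',b')=(a\vee a',\,b\wedge b')$. Given $y$, the pair of Boolean tables $(\iota_t,\mu_t)$ is a function $o_t$ from the assignments of $B_t$ to $\Omega$.

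Let $Z_t$ be the set of functions from the assignments of $S_t$ to $\Omega$. For an assignment $z$ of $A_t$, define $F_t(z)\in Z_t$ by
$$F_t(z)(s)=\prod_{t'\text{ in the subtree of }t}o_{t'}(z,s).$$
Here and below, each function reads only the variables in its scope. Let $\sigma_t$ be the summary of $F_t$ with respect to the runs of $A_t$, listed in order. It belongs to $\Sigma_t=C^{k_t}(Z_t)$, where $k_t\le k$ is the number of runs. In particular, $|\Sigma_t|\le K$.

At the root there is one run, containing all the variables, and $Z_t=\Omega$. Call $\sigma\in C(\Omega)$ *accepting* if it sends the goal $(a,b)\mapsto a\vee b$ to 1. By (2) and (4), $\Gamma(y)=1$ if and only if the summary at the root is accepting.

### 5.3. Composition of summaries

We write the formulas for a node $t$ with children $t_1,t_2$. Components corresponding to a missing child are omitted.

**Proposition 6** *(Composition).* *There is a map $\Theta_t$ such that, for every $y$,*
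$$\sigma_t=\Theta_t(\sigma_{t_1},\sigma_{t_2},y_t).$$
*It depends only on the layout, the domains and the operators $Q_v$ with $t(v)=t$. It can be tabulated in time $K^{O(1)}$.*

**Proof.** The set $A_t$ is the disjoint union of $A_{t_1}$, $A_{t_2}$ and $B_t\setminus S_t$. Call *pieces* the runs of $A_{t_1}$, the runs of $A_{t_2}$ and the single variables of $B_t\setminus S_t$. They are disjoint intervals, which we list as $P_1\prec\dots\prec P_m$. Here $m\le2k+w+1$.

1) *Passing through one piece.* With an assignment $z$ of $P_1,\dots,P_i$ we associate a configuration $c_i(z)=(b_1,b_2,\zeta)$. For $j=1,2$, substitute the assigned variables of $A_{t_j}$ in $F_{t_j}$, and let $b_j$ be the summary of the result with respect to the remaining runs of $A_{t_j}$. Let $\zeta$ be the restriction of $z$ to $B_t\setminus S_t$.

If $r_j$ runs of $A_{t_j}$ remain, then $b_j\in C^{r_j}(Z_{t_j})$. Let $\mathcal C_i$ be the set of all triples of this type, whether or not they arise from some $z$. For $g:\mathcal C_i\to\{0,1\}$, define $E_ig:\mathcal C_{i-1}\to\{0,1\}$ by
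$$(E_ig)(b_1,b_2,\zeta)=\begin{cases}
b_1\bigl(b\mapsto g(b,b_2,\zeta)\bigr)&\text{if $P_i$ is a run of }A_{t_1},\\
b_2\bigl(b\mapsto g(b_1,b,\zeta)\bigr)&\text{if $P_i$ is a run of }A_{t_2},\\
Q_v\,g\bigl(b_1,b_2,(\zeta,v)\bigr)&\text{if $P_i$ is a variable }v\in B_t\setminus S_t.
\end{cases}$$
Assigning $P_i$ changes only one component of the configuration. Hence, for every assignment $z$ of $P_1,\dots,P_{i-1}$,
$$Q_{P_i}\,g\bigl(c_i(z,\cdot)\bigr)=(E_ig)\bigl(c_{i-1}(z)\bigr). \tag{5}$$
In the first two cases, this is (4) applied to the component that changes. In the third it is immediate.

2) *Passing through one run.* Let $R_1,\dots,R_{k_t}$ be the runs of $A_t$. There are indices $0=i_0<\dots<i_{k_t}=m$ such that $R_j$ is the concatenation of $P_{i_{j-1}+1},\dots,P_{i_j}$. Define maps $\theta_j:\mathcal C_{i_j}\to C^{k_t-j}(Z_t)$ by
$$\begin{aligned}
\theta_{k_t}(b_1,b_2,\zeta)(s)&=b_1(\zeta,s)\cdot b_2(\zeta,s)\cdot o_t(\zeta,s),\\
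\theta_{j-1}(c)(g)&=\bigl(E_{i_{j-1}+1}\cdots E_{i_j}(g\circ\theta_j)\bigr)(c).
\end{aligned}$$
The first line is meaningful because $(\zeta,s)$ assigns all of $B_t$, which contains $S_{t_1}$ and $S_{t_2}$.

We show by downward induction on $j$ that, for every assignment $z$ of $R_1,\dots,R_j$,
$$\theta_j\bigl(c_{i_j}(z)\bigr)=\langle F_t(z,\cdot)\rangle_{R_{j+1},\dots,R_{k_t}}. \tag{6}$$
For $j=k_t$, this is the definition of $F_t$. Suppose that (6) holds for $j$, and let $z$ assign $R_1,\dots,R_{j-1}$. Repeated use of (5) gives
$$\theta_{j-1}\bigl(c_{i_{j-1}}(z)\bigr)(g)=Q_{R_j}\,g\bigl(\theta_j(c_{i_j}(z,z'))\bigr)=Q_{R_j}\,g\bigl(\langle F_t(z,z',\cdot)\rangle_{R_{j+1},\dots,R_{k_t}}\bigr),$$
where $Q_{R_j}$ acts on $z'$. By (4), this is (6) for $j-1$.

The initial configuration is $(\sigma_{t_1},\sigma_{t_2},\emptyset)$, and $\theta_0$ depends on $y$ only through $y_t$. We can therefore take $\Theta_t(b_1,b_2,y_t)=\theta_0(b_1,b_2,\emptyset)$.

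3) *Cost.* Each $\mathcal C_i$ has at most $K^3$ elements. There are at most $K$ values of $y_t$, and at most $K$ goals $g$ in the definition of each $\theta_{j-1}$. The runs are represented by their endpoints and obtained by merging adjacent pieces. All the maps can thus be tabulated in time polynomial in $K$. □

### 5.4. Return to the ordinal scale

It is not necessary to repeat this computation for each level of $L$. Introduce a variable $a_t\in\Sigma_t$ for each node $t$, and define
$$\kappa_t(a_t,a_{t_1},a_{t_2})=\max_{y_t:\ \Theta_t(a_{t_1},a_{t_2},y_t)=a_t}\ \ \min_{e\text{ at }t:\ y_e=1}\ell(e).$$
At the root, set $\kappa_t$ to $0_L$ whenever $a_t$ is not accepting.

**Proposition 7** *(Reduction to a max-min problem on a tree).*
$$Q_{v_1}\cdots Q_{v_n}W=\max_{(a_t)_{t\in T}}\ \min_{t\in T}\kappa_t(a_t,a_{t_1},a_{t_2}). \tag{7}$$

**Proof.** The parts $y_t$ are disjoint, and min distributes over max. The right side is therefore the maximum of $\min_{e:\,y_e=1}\ell(e)$ over the pairs $(y,(a_t))$ that satisfy all the equations $a_t=\Theta_t(a_{t_1},a_{t_2},y_t)$ and have an accepting root value. For a given $y$, Proposition 6 shows that these equations have the unique solution $a_t=\sigma_t$. Its root value is accepting exactly when $\Gamma(y)=1$. We conclude by (3). □

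The pessimistic problem has thus been turned into a problem of the optimistic form, on a tree.

### 5.5. Computing and executing an optimal strategy

Executing a strategy *on-line* means producing each decision $D_j$ after receiving the values of $I_{j-1}$ and before receiving any later observation.

**Theorem 2** *(Solution from a layout).* *Given a PID with domains of size at most $d$ and a layout with tree $T$, width $w$ and interleaving $k$, the optimal pessimistic utility can be computed in time*
$$\operatorname{tow}\bigl(2k,4^{d^{w+1}}\bigr)^{O(1)}\cdot(N+|T|).$$
*A backward-induction strategy can be executed on-line within the same total time.*

**Proof.** 1) *Utility.* Tabulate all the $\kappa_t$. For a non-root node $t$, the variable $a_t$ occurs only in the tables of $t$ and of its parent, and we attach it to the edge between them.

For adjacent nodes $t,t'$, the *message* from $t$ to $t'$ is a function of the variable on their edge. It is obtained by taking the minimum of $\kappa_t$ and the messages from the other neighbours of $t$, and maximising over the other variables. By distributivity, (7) can be evaluated at any node from its table and its incoming messages. One pass towards the root computes $u$, at cost $K^{O(1)}$ per node.

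2) *Execution.* We keep a current node, initially the root, and maintain that all messages directed towards it are correct. Moving to a neighbour requires one new message, along the edge crossed. Changing the table of the current node affects no message directed towards it.

Process the variables up to $D_p$ in the order $\prec$. For a variable $v$, first move to $t(v)$.

- If $v$ is a chance variable, replace $Q_v$ by the substitution of its observed value.
- If $v$ is a decision, try the substitution of each of its values and evaluate (7). Keep a best value and output it.

By Proposition 6, only $\kappa_{t(v)}$ has to be recomputed. When $v$ is processed, all earlier operators are substitutions of the history $z$. By Proposition 7, the numbers compared at a decision are thus the values $U(z,v)$. We obtain a backward-induction strategy.

After an initial descent from the root, the current node follows the tour. Each edge is crossed at most $2k+1$ times, and the direction of each move is found in constant time from postorder numbers. There are at most $(d+1)n$ recomputations of a table. The total cost is $K^{O(1)}(N+|T|)$. □

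We can now state the main result.

**Theorem 3** *(Bounded temporal treewidth).* *There is an absolute constant $c$ with the following property. Given a PID with domains of size at most $d$ and temporal treewidth $\tau$, the optimal pessimistic utility can be computed, and an optimal strategy executed on-line, in total time*
$$\operatorname{tow}\bigl(c(\tau+1),d\bigr)\cdot N.$$

**Proof.** Bodlaender's algorithm [2] finds a tree decomposition of $G^+$ of width $\tau$ in time $2^{O(\tau^3)}N$. Proposition 1 turns it into a layout of width $\tau$ and interleaving at most $2\tau+4$. Apply Theorem 2. □

The optimistic criterion is covered as well. Take every $Q_v$ to be maximisation, set $\iota_t=0_L$, and let $\mu_t$ be the minimum of all the tables assigned to $t$. For bounded $\tau$ and $d$, re-optimising after every observation then takes linear total time. This gives, for such diagrams, an algorithm of the real-time kind suggested in [13, Section 3.6].

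### 5.6. Consequences

**Corollary 1** *(Threshold of tractability).* *For PID with binary variables, the following hold.*

1. *There are constants $0<c_1<c_2$ such that PSO is polynomial when $\tau\le c_1\log^*N$ and PSPACE-complete when $\tau\le c_2\log^*N$.*
2. *Unless P = PSPACE, there is an $\varepsilon>0$ such that PSO cannot be solved in time $\operatorname{tow}(\lceil\varepsilon\tau\rceil,2)\,N^{O(1)}$.*
3. *Suppose that a layout of width at most $c_3\log^*N$ is given, where $c_3$ is a sufficiently large constant. For every $\varepsilon>0$, PSO is polynomial for interleaving at most $(\frac12-\varepsilon)\log^*N$. It is PSPACE-complete for interleaving at most $\frac12\log^*N+4$.*

**Proof.** The hardness statements are Theorem 1. For fixed $\gamma<1$ and large $N$, a tower of twos of height $\gamma\log^*N+o(\log^*N)$ is at most $N$. For 1, apply Theorem 3 with $c_1=1/(2c)$. For 2, take $\varepsilon=1/(2c_2)$: the supposed algorithm would solve the hard instances of 1 in polynomial time. For 3, apply Theorem 2, noting that
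$$\log^*K\le2k+\log^*w+O(1)\le(1-2\varepsilon)\log^*N+o(\log^*N).\qquad\square$$

Item 3 shows that the two exponentials spent on each run in Definition 3 are both needed asymptotically, unless P = PSPACE.

**Corollary 2** *(Minor-closed classes).* *Fix $d\ge2$ and a minor-closed class $\mathcal G$ of graphs. For PID with domains of size at most $d$ and $G^+\in\mathcal G$, PSO is solvable in linear time if $\mathcal G$ has bounded treewidth, and is PSPACE-complete otherwise.*

**Proof.** The first case is Theorem 3. A minor-closed class of unbounded treewidth contains every planar graph [19], so the second case follows from Proposition 4. □

**Corollary 3** *(Quantified Boolean formulas).* *Let $\varphi$ be a prenex CNF formula. Add to its primal graph an edge between every two consecutive variables of the prefix, and let $w$ be the treewidth of the result. Then $\varphi$ can be decided in time $\operatorname{tow}(O(w+1),2)\cdot|\varphi|$.*

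**Proof.** View $\varphi$ as a PID, with universal variables as free variables and clauses as utility tables. The prefix is a DAG-compatible ordering. Decompose the augmented graph using [2] and make the decomposition binary. Each run of $A_t$ either ends the prefix or is followed by a variable of $S_t$. The interleaving is thus at most $w+2$, and Theorem 2 applies. □

Layouts also give a common explanation of three earlier tractable classes of QBF, although the dedicated algorithms have better constants.

- With treewidth $w$ and $b$ quantifier blocks [3], ordering each block as in Proposition 1 gives interleaving at most $b$.
- In a prefix path decomposition [9], taken with respect to the order of the blocks, a variable is forgotten only after the variables of earlier blocks have been introduced. With the same ordering of each block, $A_t$ is an initial segment of the prefix with some elements of $S_t$ removed. The interleaving is at most $w+2$.
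- With an elimination ordering that reverses the prefix [1,4], the quantifiers can be nested along the elimination forest without changing the truth value. Listing that forest depth-first gives interleaving 1.

## 6. Concluding remarks and perspectives

We have shown that pessimistic possibilistic decision making with bounded domains obeys a treewidth theorem, once the order of the decisions is drawn as a path in the diagram. The agent may remember its entire history and act through arbitrarily many stages. Proposition 5 shows that this is a computational advantage of the qualitative criterion: the same theorem for exact expected utility would imply P = PSPACE.

The result locates a boundary of tractability and is not yet a practical method, since the sets $\Sigma_t$ are enormous even for small parameters. Corollary 1 rules out an elementary bound in general, unless P = PSPACE. An implementation could nevertheless generate only the summaries that actually occur and store them by their minimal enforceable goals. Diagrams with two or three passes, such as Example 1, would be the natural first test.

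Two questions remain open. We have not determined whether formulas of bounded bilateral treewidth [12] can always be reordered so as to admit layouts of bounded width and interleaving. Also, Proposition 5 relies on exponentially small differences of utility, so it does not settle whether expected utility can be approximated efficiently at bounded temporal treewidth.

## References

[1] A. Atserias, S. Oliva, Bounded-width QBF is PSPACE-complete, J. Comput. System Sci. 80 (2014) 1415–1429.

[2] H.L. Bodlaender, A linear-time algorithm for finding tree-decompositions of small treewidth, SIAM J. Comput. 25 (1996) 1305–1317.

[3] H. Chen, Quantified constraint satisfaction and bounded treewidth, in: Proc. of ECAI'04, 2004.

[4] H. Chen, V. Dalmau, From pebble games to tractability: An ambidextrous consistency algorithm for quantified constraint satisfaction, in: Proc. of CSL'05, 2005.

[5] B. Courcelle, The monadic second-order logic of graphs I: Recognizable sets of finite graphs, Inform. and Comput. 85 (1990) 12–75.

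[6] N. Drougard, F. Teichteil-Königsbuch, J.-L. Farges, D. Dubois, Structured possibilistic planning using decision diagrams, in: Proc. of AAAI'14, 2014.

[7] D. Dubois, H. Prade, Possibility theory as a basis for qualitative decision theory, in: Proc. of IJCAI'95, 1995.

[8] E. Eiben, R. Ganian, S. Ordyniak, Small resolution proofs for QBF using dependency treewidth, in: Proc. of STACS'18, 2018.

[9] E. Eiben, R. Ganian, S. Ordyniak, Using decomposition-parameters for QBF: Mind the prefix!, J. Comput. System Sci. 110 (2020) 1–21.

[10] M. Escardó, P. Oliva, Selection functions, bar recursion and backward induction, Math. Structures Comput. Sci. 20 (2010) 127–168.

[11] M. Frick, M. Grohe, The complexity of first-order and monadic second-order logic revisited, Ann. Pure Appl. Logic 130 (2004) 3–31.

[12] R. Ganian, M. Gründel, Bilateral treewidth for QBF: Where strategies and resolution meet, arXiv:2605.06262, 2026.

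[13] L. Garcia, R. Sabbadin, Complexity results and algorithms for possibilistic influence diagrams, Artificial Intelligence 172 (2008) 1018–1044.

[14] F. Jensen, F.V. Jensen, S. Dittmer, From influence diagrams to junction trees, in: Proc. of UAI'94, 1994, pp. 367–373.

[15] D.D. Mauá, C.P. de Campos, M. Zaffalon, Solving limited memory influence diagrams, J. Artificial Intelligence Res. 44 (2012) 97–140.

[16] W.F. McColl, Planar crossovers, IEEE Trans. Comput. 30 (1981) 223–225.

[17] G. Pan, M.Y. Vardi, Fixed-parameter hierarchies inside PSPACE, in: Proc. of LICS'06, 2006.

[18] C. Pralet, T. Schiex, G. Verfaillie, From influence diagrams to multi-operator cluster DAGs, in: Proc. of UAI'06, 2006.

[19] N. Robertson, P.D. Seymour, Graph minors V: Excluding a planar graph, J. Combin. Theory Ser. B 41 (1986) 92–114.

[20] R. Sabbadin, A possibilistic model for qualitative sequential decision problems under uncertainty in partially observable environments, in: Proc. of UAI'99, 1999.

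[21] S. Shelah, The monadic theory of order, Ann. of Math. 102 (1975) 379–419.
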